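# Bounded Controls for Hölder States of Flat Wave Equations, and the Kakeya Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, on a two-dimensional flat torus and under the geometric control condition, every state in $C^{1+s}\times C^s$, $s>0$, of the wave equation is reached by a bounded control. The same holds on rectangles, for states vanishing on the boundary. It also holds for compactly supported states in smooth planar domains whose control region contains a neighborhood of the boundary. In higher dimensions we prove these results under a maximal estimate for light rays, which follows from the local smoothing conjecture. On tori of dimension at least two, the assertion fails for $s=0$, even up to finite codimension, and its validity for all $s>0$ implies the Kakeya conjecture for the Minkowski dimension. As an example, we verify the finite codimensionality condition under pointwise control constraints for waves with Hölder potentials on two-dimensional tori.

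## 1. Introduction

A force acting on a vibrating medium is usually limited in size at each point. The controllability theory of multidimensional waves, however, deals mostly with square integrable controls. This paper asks how smooth a state must be in order to be reached by a bounded control.

Let $N\ge2$ and $T>0$. We consider two geometries.

- **(G1)** $\Omega$ is a flat torus of dimension $N$, and $\omega\subset\Omega$ is open and nonempty.
- **(G2)** $\Omega\subset\mathbb R^N$ is a smooth bounded domain, and $\omega\subset\Omega$ is an open set containing all points of $\Omega$ near $\partial\Omega$.

Write $Q=\Omega\times(0,T)$, $\omega_T=\omega\times(0,T)$ and $\Box=\partial_t^2-\Delta$. In case (G2) we impose the homogeneous Dirichlet condition. The control system is
$$\Box y=\chi_\omega u\ \text{ in }Q,\qquad y(0)=y_t(0)=0. \tag{1}$$
Functions may be complex valued. For real targets one takes the real part of the control. The space
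$$\mathcal R=\{(y(T),y_t(T))\mid u\in L^\infty(Q)\}$$
is a Banach space when a state is normed by the infimum of the $L^\infty$ norms of its controls. For $0\le s<1$, put $Y_s=C^{1+s}(\overline\Omega)\times C^s(\overline\Omega)$.

**Definition 1.1.** The triple $(\Omega,\omega,T)$ satisfies the geometric control condition (GCC) if every straight segment of length $T$ in $\Omega$ meets $\omega$.

In our geometries this is the usual condition, and it gives exact controllability in the energy space with controls in $L^2(Q)$ ([1, 16]).

**Definition 1.2.** In case (G1), system (1) is *finite codimensionally controllable in $Y_s$ by bounded controls* if $\mathcal R\cap Y_s$ has finite codimension in $Y_s$.

This adapts a notion of Liu, Lü and Zhang [11]. Their purpose was to verify the finite codimensionality condition used in Pontryagin's maximum principle with endpoint constraints ([9]; see also [12]). For a set containing $0$, this condition requires that its closed span have finite codimension, and that its closed convex hull have an interior point in this span. They verified it for waves under GCC, with controls in a ball of $L^2(Q)$. Their theorem needs a constraint set whose closed convex hull has an interior point in $L^p(0,T;L^2(\Omega))$. It therefore excludes the constraint $|u(x,t)|\le1$.

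The known way to obtain bounded controls goes through regularity. With suitable smooth cutoffs, controls of minimal $L^2$ norm inherit the Sobolev regularity of the target ([4, 5]). Hence they are bounded for targets in $H^{1+s}\times H^s$ with $s>N/2$. These controls are cut-off free waves, and free waves lose $(N-1)/2$ derivatives in the Hölder scale because they focus (cf. [15]). We know of no earlier result on bounded controls below this threshold. We show that for $N=2$ the true threshold is $s=0$, and that for $N\ge3$ the same statement lies between the local smoothing and Kakeya conjectures.

The main step is an $L^1$ estimate for functions with spectrum near the light cone. Its proof uses three known tools:

- a weighted inequality of Carbery, Iliopoulou and Wang [3], which rests on decoupling ([2, 7]);
- the iteration of Rubio de Francia [17];
- the idea of Guth, Wang and Zhang [8] of truncating the cone so that it resembles a paraboloid at each step of a Lorentz rescaling.

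The new ingredient is a lower orthogonality bound for weights that are regular along light rays (Lemma 4.4). Our negative results adapt the use of Besicovitch sets by Fefferman [6] and Wolff (see [18]), together with the projective map of [19]. Reflection at curved boundaries is not treated.

## 2. Main results

For $0<\delta\le1$, the Nikodym maximal function for light rays is
$$\mathcal M_\delta g(y)=\sup_{\vartheta\in S^{N-1}}\delta^{-N}\int_{-1}^1\int_{|x|\le\delta}|g(y+t\vartheta+x,t)|\,dx\,dt .$$
We use the following hypothesis, which holds for $N=2$ by Proposition 2.2 below.

**(H)** There is $r\in(1,\infty)$ such that, for all $\varepsilon>0$ and $0<\delta\le 1$,
$$|\mathcal M_\delta g|_{L^r(\mathbb R^N)}\le C_\varepsilon\delta^{-\varepsilon}|g|_{L^r(\mathbb R^N\times(-1,1))}.$$

An *adjoint state* is a solution of $\Box\phi=0$ whose Cauchy data are finite combinations of eigenfunctions of the Laplacian on $\Omega$. For a solution of (1),
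$$\int_{\omega_T}u\phi=\int_\Omega\big(y_t(T)\phi(T)-y(T)\phi_t(T)\big). \tag{2}$$

**Theorem 2.1.** *Let $N=2$, or let $N\ge3$ and assume (H). Suppose that GCC holds in (G1) or (G2). Let $0<s<1$, and let $\Omega_0\subset\Omega$ be compact, with $\Omega_0=\Omega$ allowed in (G1). There is $C$ such that the following hold for every $z=(z_0,z_1)\in Y_s$ supported in $\Omega_0$.*

**(1)** *Every adjoint state satisfies*
$$\Big|\int_\Omega\big(z_1\phi(t_*)-z_0\phi_t(t_*)\big)\Big|\le C|z|_{Y_s}|\phi|_{L^1(\omega_T)} \tag{3}$$
*for $t_*=T$, and in case (G1) for all $t_*\in[0,T]$.*

**(2)** *The state $z$ is reached at time $T$ by a control with $|u|_{L^\infty(Q)}\le C|z|_{Y_s}$.*

**Proposition 2.2.** *Hypothesis (H) holds if, for some $p\in(2,\infty)$ and all $\varepsilon>0$,*
$$|e^{it|D|}f|_{L^p(\mathbb R^N\times(1,2))}\le C_\varepsilon|f|_{W^{\varepsilon,p}(\mathbb R^N)}. \tag{4}$$

Sogge's local smoothing conjecture asserts (4) for $p=2N/(N-1)$. For $N=2$, $p=4$, this is proved in [8]. In that dimension the maximal estimate itself goes back to [13]. For $N=3$, $p=3$, estimate (4) is the result of the recent preprint [14]. Granting that preprint, Theorem 2.1 also holds in dimension three.

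The next theorem shows that the range of $s$ is optimal, and that some hypothesis of Kakeya type is needed.

**Theorem 2.3.** *Consider case (G1), with any $N\ge2$, $\omega$ and $T$.*

**(1)** *System (1) is not finite codimensionally controllable in $Y_0$ by bounded controls.*

**(2)** *Suppose that it is finite codimensionally controllable in $Y_s$ by bounded controls for every $s\in(0,1)$. Then every compact subset of $\mathbb R^N$ containing a unit segment in each direction has Minkowski dimension $N$.*

**(3)** *If $s<1/2$, no bounded linear map $Y_s\to L^\infty(Q)$ assigns to each state a control reaching it.*

For $N=3$, the conclusion of (2) is part of the theorem of Wang and Zahl [20]. By (3), no linear method, such as minimizing the $L^2$ norm of the control, can give Theorem 2.1.

## 3. Two examples

The first example allows reflections.

**Proposition 3.1.** *Let $N=2$, or assume (H). Consider (1) in a rectangular box with the Dirichlet condition. Suppose that every billiard trajectory of length $T$, defined by unfolding, meets a relatively open subset $\omega$ of the closed box. Then every state in $Y_s$, $0<s<1$, that vanishes on the boundary is reached by a bounded control.*

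*Proof.* Odd reflection in each variable gives a state in $Y_s$ on a torus. The reflected control region satisfies GCC. Apply Theorem 2.1, and take the part of the control that is odd in each variable. ∎

For the second example, let $N=2$ in case (G1), and consider
$$\Box y+a(x,t)y=\chi_\omega u,\qquad y(0)=y_t(0)=0.$$
Let $M_a$ be the set of final states reached with $|u(x,t)|\le1$. The set $M_0$ is closed and convex in the energy space, so Theorem 2.3(1) shows that it is not finite codimensional there. The condition is recovered in the space $\mathcal R$, which does not depend on $a$.

**Proposition 3.2.** *In this setting, assume GCC and let $a$ be Hölder continuous on $\overline Q$. Then $M_a$ is a finite codimensional subset of $\mathcal R$. In particular, for $0<s<1$, the states of $Y_s$ reached by bounded controls form a subspace of finite codimension.*

*Proof.* Let $Sf$ be the final state of the solution of $\Box y=f$ with zero initial data. Integrating (3) in $t_*$ gives
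$$\Big|\int_Qf\phi\Big|\le C|f|_{C^\sigma(\overline Q)}|\phi|_{L^1(\omega_T)},\qquad 0<\sigma<1.$$
By (2) and the Hahn–Banach theorem, $S:C^\sigma(\overline Q)\to\mathcal R$ is bounded.

The fundamental solution $(2\pi)^{-1}(t^2-|x|^2)^{-1/2}\chi_{\{|x|<t\}}$ has mass $t$ at time $t$. Picard iteration therefore gives $|y|_{L^\infty}\le C|u|_{L^\infty}$. The translates of this kernel depend Hölder continuously on the translation in $L^1_{\rm loc}$. Hence $u\mapsto ay$ is bounded from $L^\infty(Q)$ into a Hölder space, and it is compact into $C^\sigma(\overline Q)$ for small $\sigma$.

The final state is $S(\chi_\omega u)-S(ay)$. As a map $L^\infty(Q)\to\mathcal R$, this is a surjection plus a compact operator, so its range is closed and has finite codimension. By the open mapping theorem, $M_a$ contains a ball of this range. Finally, $Y_s\subset\mathcal R$ by Theorem 2.1. ∎

For time-dependent potentials, GCC alone does not in general give exact controllability, even with $L^2$ controls ([10]).

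## 4. An $L^1$ estimate near the light cone

The *spectrum* of a function is the support of its Fourier transform. For $\beta\in C_c^\infty(\mathbb R)$, put
$$A_\beta F=\int\beta(t)e^{-it|D|}F(\cdot,t)\,dt .$$
If $\int\beta=1$, this operator recovers $f$ from $e^{it|D|}f$.

**Proposition 4.1.** *Assume (H). For every $\varepsilon_0>0$ there are $\eta\in(0,1)$ and $C$ such that*
$$|A_\beta F|_{L^1(B)}\le C\lambda^{\varepsilon_0}|F|_{L^1(\mathbb R^{N+1})}$$
*for every unit ball $B\subset\mathbb R^N$, every $\lambda\ge1$, and every $F\in L^1$ with spectrum in*
$$\{(\xi,\tau)\mid\lambda/4\le|\xi|\le4\lambda,\ |\tau-|\xi||\le\lambda^\eta\}.$$

Fix an integer $n\ge1$, and put $K=\lambda^{1/(n+1)}$ and $\eta=1/(n+2)$. We may assume that $K$ is large, since Bernstein's inequality covers bounded $\lambda$. In this section, $X\lessapprox Y$ means that $X\le C_\varepsilon K^\varepsilon Y$ for every $\varepsilon>0$. Constants may depend on $n$, but not on $K$ or $F$. The exponent $M$ may be taken arbitrarily large.

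### 4.1. Weights

A vector $L=(x,t)$ is *null* if $|x|=|t|$. A *ray weight* is a function $w=h^{-r}$ on $\mathbb R^{N+1}$, where $h$ is continuous, $1\le h\le K^{m_0}$ for a fixed $m_0$, and
$$\int_{-1}^1h(z+\sigma L)\,d\sigma\lessapprox h(z)\quad\text{uniformly in }z\text{ and in null }L. \tag{5}$$

A symmetric convex body $P$ is *admissible* if $Z\subset P\subset CZ$, where $C$ is fixed and $Z$ is a sum of at most $N+2$ null segments $[-L_i,L_i]$. Balls centered at $0$ are admissible, because null vectors span $\mathbb R^{N+1}$. Both notions are invariant, with unchanged constants, under invertible linear maps preserving the null cone.

Let $\|\cdot\|_P$ be the norm with unit ball $P$. Put
$$w_P(z)=\sup_{z+P}w,\qquad \kappa_P(z)=|P|^{-1}(1+\|z\|_P)^{-(N+1)(r+1)-1}.$$

**Lemma 4.2.** *Let $w$ be a ray weight, $P$ an admissible body, $A\ge1$ and $E=\{w_P>Aw\}$.*

(a) *For $\rho\ge1$, $w_{\rho P}\lessapprox\rho^{(N+1)r}w_P$. Also, $w*\kappa_P\lessapprox w_P$.*

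(b) *For every $z$, $|E\cap(z+P)|\lessapprox A^{-1/r}|P|$.*

(c) *If $G\in L^2$ and $|G|^2\le C|G|^2*\kappa_P$, then $\int|G|^2w_P\lessapprox\int|G|^2w$.*

*Proof.* Let $\sigma_c$ be the convolution of the uniform probability measures on the segments $[-cL_i,cL_i]$. For $z'\in2Z$ we have $\sigma_3\ge3^{-N-2}\delta_{z'}*\sigma_1$. Averaging in $z'$ gives $\sigma_3\ge c|Z|^{-1}\chi_Z$.

Apply this to dilates of $Z$, and use (5) once for each segment. It follows that the mean of $h$ on $z+\rho P$ is $\lessapprox h(z)$, uniformly in $\rho>0$. If $\rho\ge1$ and $z'\in z+\rho P$, then $z+P\subset z'+2\rho P$. Therefore
$$\inf_{z+P}h\le\frac1{|P|}\int_{z+P}h\lessapprox\rho^{N+1}\inf_{z+\rho P}h. \tag{6}$$
This is the first part of (a). On $E\cap(z+P)$ we have $h>A^{1/r}\inf_{z+2P}h$. Thus (6) and Chebyshev's inequality give (b).

Cover $2^jP$ by $C2^{j(N+1)}$ translates of $P$ and sum in $j$. This gives the second part of (a), as well as
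$$(\chi_Ew_P)*\kappa_P\lessapprox A^{-1/r}w_P .$$
Under the assumption of (c), we get $\int_E|G|^2w_P\lessapprox A^{-1/r}\int|G|^2w_P$. With $A=K^\varepsilon$ this term can be absorbed. Outside $E$ we have $w_P\le K^\varepsilon w$, which proves (c). ∎

### 4.2. Orthogonality

Write $x=(x',x_N)$ and $\xi=(\xi',\xi_N)$. We use the dual coordinates $(x_+,x',x_-)$ and $(\mu,\xi',\nu)$, where
$$x_\pm=(t\pm x_N)/2,\qquad \mu=\tau+\xi_N,\qquad \nu=\tau-\xi_N .$$
The $x_\pm$ axes are null, and $q:=\tau^2-|\xi|^2=\mu\nu-|\xi'|^2$.

We need the following theorem of [3]. Let
$$\mathcal Eg(x',x_-)=\int_{|\xi'|\le C}e^{i(x'\cdot\xi'+x_-|\xi'|^2)}g(\xi')\,d\xi' .$$
Then, for every $V\ge0$ and every ball $B_K\subset\mathbb R^N$ of radius $K$,
$$\int_{B_K}|\mathcal Eg|^2V\lessapprox\sup_{\mathcal T}\Big(\int_{\mathcal T}V^{\frac{N+1}2}\Big)^{\frac2{N+1}}|g|_{L^2}^2, \tag{7}$$
where $\mathcal T$ ranges over tubes of radius $K^{1/2}$ and length $K$.

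Let $P_*$ be the ball of radius $K^{1/2}$ centered at $0$ in $\mathbb R^{N+1}$.

**Lemma 4.3.** *Let $H\in L^2$ have spectrum in*
$$\{|\mu-1|\le2/K,\ |\xi'|\le C,\ |\nu-|\xi'|^2|\le C/K\}. \tag{8}$$
*If $|E\cap(z+P_*)|\le\gamma|P_*|$ for all $z$, then $\int_E|H|^2\lessapprox\gamma^{2/(N+1)}\int|H|^2$.*

*Proof.* Let $V$ be the convolution of $\chi_E$, in the variable $x_+$, with $K^{-1}(1+|x_+|/K)^{-2}$. The localization in $\mu$ gives $\int_E|H|^2\le C\int|H|^2V$.

Fix $x_+$. On this slice $V\le2$, and the mean of $V$ on each cube of side $K^{1/2}$ is at most $C\gamma$. The supremum in (7) is thus at most $CK\gamma^{2/(N+1)}$.

Suppose that $H_0\in L^2(\mathbb R^N)$ has spectrum within $C/K$ of a bounded part of the paraboloid. Write $H_0=\int_{|\sigma|\le C/K}e^{i\sigma x_-}\mathcal Eg_\sigma\,d\sigma$. By (7), Cauchy–Schwarz and Plancherel,
$$\int_{B_K}|H_0|^2V\lessapprox\gamma^{2/(N+1)}|H_0|_{L^2}^2.$$
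Apply this to $H(x_+,\cdot)\psi(\cdot/K-j)$, $j\in\mathbb Z^N$, where $\psi$ is a Schwartz function with compact spectrum and $|\psi|\ge1$ on the unit cube. Sum in $j$ and integrate in $x_+$. ∎

Define the truncated neighborhood of the cone
$$\Gamma(\delta)=\{|\mu-1|\le1/K,\ |\xi'|_\infty\le\mu,\ |q|\le\delta\}$$
and the linear maps
$$\Phi_{v,\alpha}(\mu,\xi',\nu)=(\mu,\ \mu v+\alpha\xi',\ \mu|v|^2+2\alpha v\cdot\xi'+\alpha^2\nu).$$
They satisfy $q\circ\Phi_{v,\alpha}=\alpha^2q$ and $\Phi_{v,\alpha}\Phi_{v',\alpha'}=\Phi_{v+\alpha v',\alpha\alpha'}$. Their transposes
$$\Phi_{v,\alpha}^{\top}(x_+,x',x_-)=(x_++v\cdot x'+|v|^2x_-,\ \alpha x'+2\alpha x_-v,\ \alpha^2x_-) \tag{9}$$
therefore preserve the null cone.

The set $\Gamma(1)$ lies in the box $\{|\mu-1|\le1/K,\ |\xi'|_\infty\le2,\ |\nu|\le4N\}$. Let $\pi$ be a standard smooth bump equal to $1$ on this box and supported in its concentric double. The dual box
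$$P_0=\{|x_+|\le K,\ |x'|_\infty\le1,\ |x_-|\le1\}$$
is admissible, since it is comparable to the sum of a ball and a null segment.

From now on $\alpha=K^{-1/2}$. For $v\in\alpha\mathbb Z^{N-1}$ with $|v|_\infty\le2$, let $\Pi_v$ be the Fourier multiplier with symbol $\pi\circ\Phi_{v,\alpha}^{-1}$. Put $P^v=(\Phi_{v,\alpha}^\top)^{-1}P_0$. The definitions give the following facts.

- The symbols of the $\Pi_v$ have bounded overlap and are supported in a set of the form (8).
- The kernel of $\Pi_v$ is bounded by $C_M|P^v|^{-1}(1+\|z\|_{P^v})^{-M}$.
- The body $P^v$ is admissible, and $P_*\subset CP^v$ by (9).

Fix a smooth $m\ge0$, supported in $[-1,1]^{N-1}$, whose integer translates sum to $1$. If $G$ has spectrum in $\Gamma(\delta)$ with $\delta\le1/K$, define
$$\widehat{G_v}=m\big((\xi'/\mu-v)/\alpha\big)\widehat G .$$
Then $G=\sum_vG_v$, the spectrum of $G_v$ lies in $\Phi_{v,\alpha}\Gamma(K\delta)$, and $\Pi_vG_v=G_v$.

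**Lemma 4.4.** *For every such $G\in L^2$ and every ray weight $w$,*
$$X:=\sum_v\int|G_v|^2w_{P^v}\lessapprox\int|G|^2w .$$

*Proof.* **Step 1.** The spectrum of $G_v$ lies within $C\alpha$ of $(1,v,|v|^2)$. Hence $G_v=k_v*G$, where the $\widehat{k_v}$ are bumps at scale $\alpha$ in all variables, with bounded overlap.

Let $\varrho(z)=(1+\alpha^2|z|^2)^j$, with $j$ a large fixed integer. Since $\varrho$ is a polynomial, the spectra of the $\varrho k_v$ still have bounded overlap. Also $|\varrho k_v|_{L^2}^2\le C\alpha^{N+1}$. Bessel's inequality gives
$$\sum_v|G_v|^2\le C\alpha^{N+1}|G|^2*\varrho^{-2}\le C|G|^2*\kappa_{P_*}.$$
Since $G_v=\Pi_vG_v$, Lemma 4.2(c) applies to $G_v$ and $P^v$. Let $A\ge1$ and $E=\{w_{P_*}>Aw\}$. Using Lemma 4.2(a) as well, we obtain
$$X\lessapprox\sum_v\int|G_v|^2w\lessapprox\int|G|^2w_{P_*}\le A\int|G|^2w+\int_E|G|^2w_{P_*}. \tag{10}$$

**Step 2.** To estimate the last term, put
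$$G^k=\sum_v\Pi_v\big(G_v\chi_{\{2^k\le w_{P^v}<2^{k+1}\}}\big). \tag{11}$$
Then $G=\sum_kG^k$, with $O(\log K)$ nonzero terms. Bounded overlap gives $\sum_k2^k|G^k|_{L^2}^2\le CX$.

Truncate the kernel of each $\Pi_v$ to $K^\varepsilon P^v$. This changes $G^k$ by $O(K^{-M}|G|_{L^2})$ in $L^2$. The error is harmless, because $|G|_{L^2}^2\le CK^{m_0r}X$.

Wherever the truncated sum is nonzero, Lemma 4.2(a) and $P_*\subset CP^v$ give $w_{P_*}\lessapprox K^{\varepsilon(N+1)r}2^k$. As $\varepsilon$ is arbitrary,
$$\int_E|G|^2w_{P_*}\lessapprox\sum_k2^k\int_E|G^k|^2+K^{-1}X .$$
Each $G^k$ has spectrum in (8). By Lemmas 4.2(b) and 4.3, the right side is
$$\lessapprox\big(A^{-2/(r(N+1))}+K^{-1}\big)X .$$
Take $A$ to be an arbitrarily small positive power of $K$, and absorb this term in (10). ∎

### 4.3. Proof of Proposition 4.1

**Step 1. Localization.** Split the spectrum of $F$ smoothly into cubes of side $c\lambda/K$, with $c$ small. There are $O(K^{N+1})$ pieces, each of $L^1$ norm at most $C|F|_{L^1}$. Since $\lambda^\eta=o(K)$, after a rotation in $x$ each piece has spectrum in $\lambda'\Gamma(K^{-n})$, for some $\lambda'$ comparable to $\lambda$.

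Let $F$ now denote one piece, normalized by $|F|_{L^1}=1$. We shall prove
$$|A_\beta F|_{L^1(B)}\lessapprox K^{(N+1)r}. \tag{12}$$
The total loss is then at most $CK^{(N+1)(r+1)+1}$, which is at most $C\lambda^{\varepsilon_0}$ if $n$ is large.

**Step 2. Construction of the weight.** Call a function $g\ge0$ *slow* if
$$g(z+z')\le(1+\lambda|z'|)^{N+2}g(z)\quad\text{for all }z,z'.$$
Define
$$\mathcal Ng(z)=\sup_{L\text{ null},\ |L|\le\lambda^N}\int_{-1}^1g(z+\sigma L)\,d\sigma .$$
This operator preserves slowness. For slow $g$ and $1/\lambda\le\ell\le2\lambda^N$, rescaling (H) gives
$$\int_{\mathbb R^N}\sup_\vartheta\Big(\frac1\ell\int_{-\ell}^\ell g(y+t\vartheta,t_0+t)\,dt\Big)^rdy\lessapprox\frac1\ell\int_{|t-t_0|<\ell}\int_{\mathbb R^N}g^r. \tag{13}$$
Integrate in $t_0$ and sum over dyadic $\ell$. Shorter segments contribute at most $Cg$. Thus $|\mathcal Ng|_{L^r}\le\Lambda|g|_{L^r}$ for all slow $g$, with $1\le\Lambda\lessapprox1$.

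Now take
$$g=\big(|F|*\lambda^{N+1}(1+\lambda|\cdot|)^{-N-2}\big)^{1/r},\qquad h_0=\sum_{j\ge0}(2\Lambda)^{-j}\mathcal N^jg .$$
The function $g$ is slow, and $|F|\le Cg^r$ because the spectrum of $F$ lies in a ball of radius $C\lambda$. Hence $h_0$ is slow, $|h_0|_{L^r}\le C$ and $\mathcal Nh_0\le2\Lambda h_0$.

Slowness implies that $h_0$ is continuous and that $h_0\le C\lambda^{(N+1)/r}$. Also, the mean of $h_0$ on a segment of length $\ell\ge\lambda^N$ is at most $C(\ell\lambda^{-N})^{-1/r}\le C$. This follows from Hölder's inequality on the $1/\lambda$ neighborhood of the segment.

Consequently $h=1+h_0$ satisfies (5). So $w=h^{-r}$ is a ray weight, and
$$\int|F|^2w\le C\int|F|=C .$$

**Step 3. Iteration.** Dilate by $\lambda'$ and apply Lemma 4.4. If $G$ has spectrum in $\Gamma(\delta)$, then $G_v\circ(\Phi_{v,\alpha}^\top)^{-1}$ has spectrum in $\Gamma(K\delta)$. This change of variables preserves ray weights, and $w\le w_{P^v}$. We can therefore apply the lemma $n$ times.

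We obtain $F=\sum_\theta F_\theta$, indexed by $\theta=(v_1,\dots,v_n)$, with
$$\sum_\theta\int|F_\theta|^2w_{P^\theta}\lessapprox1.$$
Here
$$\Phi_\theta=\Phi_{v_1,\alpha}\cdots\Phi_{v_n,\alpha},\qquad P^\theta=(\lambda'\Phi_\theta^\top)^{-1}P_0 .$$
Moreover $F_\theta=\Pi_\theta F_\theta$, where $\Pi_\theta$ has symbol $\pi\circ(\lambda'\Phi_\theta)^{-1}$. These symbols have bounded overlap, because the value of $\xi'/\mu$ leaves boundedly many choices for $v_1$, then for $v_2$, and so on.

Define $F^k$ as in (11), with $\theta$ in place of $v$. Again $F=\sum_kF^k$ with $O(\log K)$ terms, and
$$|A_\beta F^k|_{L^2(\mathbb R^N)}\le C|F^k|_{L^2}\lessapprox2^{-k/2}. \tag{14}$$

**Step 4. Localization of $A_\beta F^k$.** We have $A_\beta\Pi_\theta H(y)=(k_\theta*H)(y,0)$, where
$$\widehat{k_\theta}=\tilde\beta(\tau-|\xi|)\,\pi\circ(\lambda'\Phi_\theta)^{-1},\qquad\tilde\beta(\sigma)=\int\beta(t)e^{it\sigma}dt .$$
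Recall that $\tau-|\xi|=q/(\tau+|\xi|)$ and $q\circ\Phi_\theta=K^{-n}q$. On the support of $\widehat{k_\theta}$, both $\tau$ and $|\xi|$ are comparable to $\lambda$. Also, $\Phi_\theta$ has bounded entries. Thus, on $\operatorname{supp}\pi$, every derivative of $(\tau-|\xi|)\circ(\lambda'\Phi_\theta)$ is $O(\lambda'K^{-n})=O(K)$. It follows that
$$|k_\theta(z)|\le C_M|P^\theta|^{-1}(1+\|z\|_{P^\theta}/K)^{-M}.$$

The number of indices $\theta$ and the quantities $|P^\theta|^{-1}$ and $|F_\theta|_{L^2}$ are bounded by fixed powers of $K$. Hence $A_\beta F^k=O(K^{-M})$ on $B\setminus S_k$. Here $S_k$ is the set of $y\in B$ such that
$$(y,0)\in z+K^2P^\theta\quad\text{and}\quad w_{P^\theta}(z)<2^{k+1}$$
for some $z$ and $\theta$.

Let $y\in S_k$. By Lemma 4.2(a), $w\lessapprox K^{2(N+1)r}2^k$ on $(y,0)+K^2P^\theta$. The body $P^\theta$ contains the image of the unit $x_-$ vector. By (9), this is a null vector whose $x_-$ coordinate is $K^n/\lambda'\ge c/K$. Thus $K^2P^\theta$ contains a segment $\{(t\vartheta,t)\mid|t|\le1\}$ with $|\vartheta|=1$. Therefore
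$$K^{-2(N+1)}2^{-k/r}\lessapprox1+\sup_\vartheta\int_{-1}^1h_0(y+t\vartheta,t)\,dt .$$
By (13) and Chebyshev's inequality, $|S_k|\lessapprox K^{2(N+1)r}2^k$.

Together with (14) and Cauchy–Schwarz, this gives $|A_\beta F^k|_{L^1(B)}\lessapprox K^{(N+1)r}$. Summation in $k$ proves (12). ∎

## 5. Proofs of Proposition 2.2 and Theorem 2.1

*Proof of Proposition 2.2.* Let $\lambda=\delta^{-2}$. Rescale (4) to dyadic time intervals and sum, using complex conjugation for negative times. For $f$ with spectrum in $\{|\xi|\le2\lambda\}$, this gives
$$|e^{it|D|}f|_{L^p(\mathbb R^N\times(-1,1))}\le C_\varepsilon\lambda^\varepsilon|f|_{L^p}.$$

Partition $\mathbb R^N$ into cubes of side $\delta$ with centers $y_j$. Choose directions $\vartheta_j$ so that $\mathcal M_\delta g\le2\delta^{-N}\int_{\mathcal T_j}|g|$ on the $j$th cube, where
$$\mathcal T_j=\{|x-y_j-t\vartheta_j|\le(N+1)\delta,\ |t|\le1\}.$$
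Let $f_j=e^{-i\lambda\vartheta_j\cdot x}\psi((x-y_j)/\delta)$, where $\hat\psi\ge0$ is a nonzero smooth bump supported sufficiently near $0$. Since
$$|-\lambda\vartheta_j+\xi/\delta|=\lambda-\vartheta_j\cdot\xi/\delta+O(|\xi|^2),$$
we have $|e^{it|D|}f_j|\ge c$ on $\mathcal T_j$.

For a finitely supported sequence $c_j\ge0$, apply the estimate to $\sum\pm c_j^{1/2}f_j$. Khintchine's inequality gives
$$\Big|\sum c_j\chi_{\mathcal T_j}\Big|_{L^{p/2}}\le C_\varepsilon\lambda^{2\varepsilon}\Big(\delta^N\sum c_j^{p/2}\Big)^{2/p}.$$
By duality, (H) holds with $r=p/(p-2)$. ∎

*Proof of Theorem 2.1.* By Proposition 2.2 and [8], (H) holds in all the cases considered. Let $\phi$ be an adjoint state, and put $\mathcal O=|\phi|_{L^1(\omega_T)}$. By compactness, GCC persists if the time interval is slightly shortened and $\omega$ is slightly shrunk away from $\Omega\setminus\omega$.

**Step 1. An estimate in a weak norm.** Let $H_j$ be the Hilbert scale generated by $(1-\Delta)^{1/2}$ on $\Omega$. Fix an integer $k>N/4$, so that $L^1\subset H_{-2k}$. Put $J=(1-\Delta)^{-k}$. We claim that
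$$|\phi|_*:=|(\phi(0),\phi_t(0))|_{H_{-2k}\times H_{-2k-1}}\le C\mathcal O. \tag{15}$$

Take a smooth $\chi$ that vanishes on $\Omega\setminus\omega$ and equals $1$ on a smaller region satisfying GCC. In case (G2), require also that $\chi=1$ near $\partial\Omega$. Multiplication by $\chi$ is then bounded on each $H_j$. The observability inequality of [1, 16], applied to $J\phi$, reads
$$|\phi|_*\le C|\chi J\phi|_{L^2(Q)}.$$
Interpolation between $L^1$ and $L^\infty$ in time gives $|J(\chi\phi)|_{L^2(Q)}^2\le C\mathcal O|\phi|_*$. The commutator $[\chi,J]=J[(1-\Delta)^k,\chi]J$ maps $H_{-2k-1}$ into $L^2$. Hence
$$|\phi|_*\le C\mathcal O+C|(\phi(0),\phi_t(0))|_{H_{-2k-1}\times H_{-2k-2}}.$$
If (15) failed, compactness would give a nonzero weak solution vanishing in $\omega_T$. Its mollifications in time are smooth solutions that vanish in $\omega$ on a slightly shorter interval. They are zero by observability, which is a contradiction.

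**Step 2. Propagation along one ray.** In case (G1), lift $\phi$ and $\omega$ to $\mathbb R^N$, and read $\Omega$ as $\mathbb R^N$ in this step. Translate time so that $t_*=0$, and let $I$ be the translated observation interval.

Fix $x_0\in\Omega$ and $\vartheta_0\in S^{N-1}$. There is $t_1\in I$ such that $x_1=x_0-t_1\vartheta_0\in\omega$ and $[x_0,x_1]\subset\Omega$. This follows from GCC and, in case (G2), from the fact that a ray enters $\omega$ before it reaches $\partial\Omega$.

Choose an open set $U\Subset\Omega$ containing this segment. Choose balls $B\Subset U$ and $B_1\Subset U\cap\omega$ centered at $x_0$ and $x_1$, an interval $I_1\Subset I$ around $t_1$, and a neighborhood $\mathcal V$ of $\vartheta_0$. We can take them small enough that, for all $t\in I_1$ and $\vartheta\in\mathcal V$:

(i) the points $x+(t-t')\vartheta$, with $x\in B_1$ and $t'$ between $0$ and $t$, stay in a compact subset of $U$;

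(ii) $B-t\vartheta$ lies in the concentric ball $\frac13B_1$.

Let $\zeta\in C_c^\infty(\Omega)$ equal $1$ on $U$, and put $\varphi=\zeta\phi$. By (15), $\varphi$ has norm at most $C\mathcal O$ in $C^2(\overline I;H^{-2k-2}(\mathbb R^N))$. Also, $\Box\varphi=0$ over $U$. Call a term *negligible* if it is $O(\lambda^{-M}\mathcal O)$ for every $M$.

Let $b$ be smooth and supported in $\{1/2\le|\xi|\le2,\ \xi/|\xi|\in\mathcal V\}$. Put
$$\varphi_\pm=\tfrac12\big(\varphi\pm(i|D|)^{-1}\varphi_t\big),\qquad f=b(D/\lambda)\varphi_+(0),\qquad v(t)=e^{it|D|}f .$$
The functions $\varphi_\pm$ are used only after a frequency cutoff. We claim that, for every $\varepsilon>0$,
$$|f|_{L^1(B)}\le C_\varepsilon\lambda^\varepsilon\mathcal O. \tag{16}$$
It suffices to treat large $\lambda$.

We use the following consequence of integration by parts. At a fixed positive distance from $-t\mathcal V$, the kernel of $e^{it|D|}b(D/\lambda)$ and its derivatives are $O(\lambda^{-M}(1+|x|)^{-M})$. Since
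$$(\partial_t-i|D|)\varphi_+=(2i|D|)^{-1}\Box\varphi,$$
Duhamel's formula and (i) show that $v-b(D/\lambda)\varphi_+$ is negligible on $B_1\times I_1$.

Next, for any $c\in C_c^\infty(\mathbb R^N)$, the norm of $c(D/\lambda)\varphi$ in $L^1(B_1\times I_1)$ is at most $C\mathcal O$. Indeed, the kernel has bounded $L^1$ norm, and the contribution from outside a neighborhood of $\overline{B_1}$ is negligible. By the wave equation, the second time derivative of $c(D/\lambda)\varphi$ has norm at most $C\lambda^2\mathcal O$ there. By interpolation on $I_1$, the first has norm at most $C\lambda\mathcal O$. Thus
$$|v|_{L^1(B_1\times I_1)}\le C\mathcal O .$$

Take $\beta\in C_c^\infty(I_1)$ with $\int\beta=1$. Take $\Psi\in C_c^\infty(B_1\times I_1)$ equal to $1$ on $\frac12B_1\times\operatorname{supp}\beta$. Let $\eta$ be given by Proposition 4.1 with $\varepsilon_0=\varepsilon$. Let $\Psi_\lambda$ be a smooth truncation of $\Psi$ to frequencies of size at most $\lambda^\eta/2$.

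The difference $\Psi-\Psi_\lambda$ is $O(\lambda^{-M})$ in the Schwartz space, and $|v|\le C\lambda^C\mathcal O$. So $F=\Psi_\lambda v$ satisfies $|F|_{L^1}\le C\mathcal O$. Its spectrum is as required in Proposition 4.1.

Let $b_1\in C_c^\infty(\mathbb R^N\setminus\{0\})$ equal $1$ near $\operatorname{supp}b$, with directions in $\mathcal V$. Since $f=A_\beta v$,
$$f-A_\beta F=\int\beta(t)e^{-it|D|}b_1(D/\lambda)\big((1-\Psi_\lambda)v\big)\,dt .$$
By (ii), this is negligible on $B$. Proposition 4.1 now gives (16). Applying (16) to $\bar\phi$ gives the corresponding estimate for $\varphi_-$.

**Step 3. Conclusion.** In case (G1), write $z$ as the periodization of a state supported in a fixed compact set of $\mathbb R^N$, and call this set $\Omega_0$.

For each $x_0$, cover the sphere by finitely many sets $\mathcal V$ and intersect the corresponding balls $B$. Then cover $\Omega_0$ by finitely many of these intersections. Choose $\zeta$ equal to $1$ on all the sets $U$ involved. For any smooth $b$ supported in $\{1/2\le|\xi|\le2\}$, we obtain
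$$|b(D/\lambda)\varphi(0)|_{L^1(\Omega_1)}+\lambda^{-1}|b(D/\lambda)\varphi_t(0)|_{L^1(\Omega_1)}\le C\lambda^{s/2}\mathcal O$$
on a neighborhood $\Omega_1$ of $\Omega_0$.

The Littlewood–Paley pieces of $z_1$ and $z_0$ at frequency $\lambda$ are bounded by $C\lambda^{-s}|z|_{Y_s}$ and $C\lambda^{-1-s}|z|_{Y_s}$, respectively. Outside $\Omega_1$ they decay rapidly in $\lambda$ and $x$. Summing over dyadic $\lambda$, and using (15) for low frequencies, proves (3) for each fixed $t_*$.

In case (G1), apply this result with a slightly shorter observation interval. Translation in time then gives one constant for all times near $t_*$, and compactness gives one constant on $[0,T]$.

Finally, by (3) and the Hahn–Banach theorem, there is $u\in L^\infty(\omega_T)$ with $|u|_{L^\infty}\le C|z|_{Y_s}$ and
$$\int_{\omega_T}u\phi=\int_\Omega\big(z_1\phi(T)-z_0\phi_t(T)\big)$$
for all adjoint states. By (2), this control reaches $z$. ∎

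## 6. Proof of Theorem 2.3

**Step 1. The dual estimate.** Suppose that $\mathcal R\cap Y_s$ has finite codimension in $Y_s$, where $0\le s<1$. Choose $g_1,\dots,g_d$ spanning a complement of $\{g\in C^s\mid(0,g)\in\mathcal R\}$ in $C^s$.

The triples $(u,g,c)\in L^\infty\times C^s\times\mathbb C^d$ such that $u$ reaches $(0,g-\sum c_ig_i)$ form a Banach space, which projects onto $C^s$. Apply the open mapping theorem, use (2), and reverse time. For every smooth solution $\phi$ on the torus and every $g\in C^s$, we get
$$\Big|\int g\phi(0)\Big|\le C|g|_{C^s}\Big(|\phi|_{L^1(Q)}+\sum_i\Big|\int g_i\phi(0)\Big|\Big). \tag{17}$$

**Step 2. Waves along a Kakeya set.** Let $E\subset\mathbb R^N$ be compact and contain a unit segment in each direction. Each of these segments with slope at most $1$ relative to the last axis crosses one of finitely many slabs $\{j/4\le x_N\le(j+1)/4\}$. After an affine change of $E$, there is therefore a set $S$ of positive outer measure in the unit ball of $\mathbb R^{N-1}$ with the following property. For each $e\in S$ there is $b(e)$, with $|b(e)|\le1/2$, such that
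$$(b(e)+\sigma e,\sigma)\in E\qquad(0\le\sigma\le1).$$
Let $E_\delta$ be the $\delta$ neighborhood of $E$.

Take small $\delta,\rho>0$, and put $\lambda=(\rho\delta)^{-2N-2}$. Choose a maximal $\delta$-separated family $\{e_j\}$ in $S$. Its cardinality is comparable to $\delta^{1-N}$. Fix a nonzero $\psi\in C_c^\infty(\mathbb R^N)$ with small support near $0$, and set
$$\vartheta_j=\big(b(e_j),\sqrt{1-|b(e_j)|^2}\big),\qquad a_j(x)=\psi\Big(\frac{x'-\rho e_j}{\rho\delta},x_N\Big).$$
The $a_j$ have disjoint supports, contained in one period cell. For signs $\epsilon_j=\pm1$, put
$$\tilde\phi(x,t)=\sum_j\epsilon_je^{i\lambda(\vartheta_j\cdot x-t)}a_j(x-t\vartheta_j).$$
Let $\phi$ be the free wave in $\mathbb R^N$ with the same Cauchy data.

The terms of $\Box\tilde\phi$ with positive powers of $\lambda$ cancel. One integration by parts then gives
$$|\Box\tilde\phi(t)|_{H^{-1}}\le C\lambda^{-1}(\rho\delta)^{-N-2}\le C\rho^N .$$
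So $|\phi(t)-\tilde\phi(t)|_{L^2}\le C\rho^N$ on $[0,T]$. The same bound holds in $L^1$, since both functions are supported in a fixed compact set.

The quantity $|\phi(0)|_{L^2}^2$ is comparable to $\rho^{N-1}$, and $|\phi(0)|_{C^s}\le C\lambda^s$. Also,
$$\phi_t(0)=-\operatorname{div}\sum_j\epsilon_j\vartheta_je^{i\lambda\vartheta_j\cdot x}a_j .$$
The energy estimate in $L^2\times H^{-1}$ therefore bounds $\phi(t)$, and hence $\tilde\phi(t)$, by $C\rho^{(N-1)/2}$ in $L^2$.

On the support of $\tilde\phi$ in $0\le t\le T$, the coordinate $x_N$ is bounded. For $t\le\rho$, this support lies in $\{|x'|\le3\rho\}$. For $t\ge\rho$, it lies in $\{(x'/t,\rho/t)\in E_\delta\}$. A change of variables shows that this second part has measure at most $C|E_\delta|/\rho$. By Cauchy–Schwarz,
$$|\phi|_{L^1(\mathbb R^N\times(0,T))}\le C\rho^{N-1}\big(\rho+\rho^{-N/2}|E_\delta|^{1/2}\big).$$

Averaging over the signs, we can choose them so that
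$$\sum_i\Big|\int g_i\phi(0)\Big|\le C\rho^{N-1}\delta^{(N-1)/2}.$$
Periodize $\phi$, and apply (17) with $g=\overline{\phi(0)}$. This yields
$$1\le C(\rho\delta)^{-(2N+2)s}\big(\rho+\rho^{-N/2}|E_\delta|^{1/2}+\delta^{(N-1)/2}\big). \tag{18}$$

**Step 3. Assertions (1) and (2).** For $s=0$, take a Besicovitch set $E$ of measure zero. Letting $\delta\to0$ and then $\rho\to0$ contradicts (18). This proves (1).

If the lower Minkowski dimension of $E$ is less than $N$, then $|E_\delta|\le\delta^\kappa$ along a sequence $\delta\to0$, for some $\kappa>0$. Take $\rho=\delta^{\kappa/(2N)}$. For sufficiently small $s>0$, the right side of (18) tends to zero. This proves (2).

**Step 4. Assertion (3).** Suppose that such a linear map exists. For each character $e^{ik\cdot x}$ of the torus, let $u_k$ be the control assigned to $(0,e^{ik\cdot x})$. Outside one null set of points $(x,t)$, all finite sums satisfy
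$$\Big|\sum c_ku_k(x,t)\Big|\le C\Big|\sum c_ke^{ik\cdot}\Big|_{C^s}.$$
To see this, take rational coefficients first and then pass to the limit. By (2),
$$|\Omega|=\int_{\omega_T}u_k(x,t)e^{-ik\cdot x}\cos((T-t)|k|)\,dx\,dt .$$

Multiply by $b(k/\lambda)$, where $b\ge0$ is a nonzero smooth bump on an annulus, and sum in $k$. Bernstein's inequality, Poisson summation and the standard dispersive estimate for waves give
$$c\lambda^N\le C\lambda^s\int_0^T\Big|\sum_kb(k/\lambda)\cos(t|k|)e^{ik\cdot}\Big|_{L^\infty}dt\le C\lambda^{s+N}\int_0^T(1+\lambda t)^{-\frac{N-1}2}dt\le C\lambda^{s+N-\frac12}.$$
Letting $\lambda\to\infty$ gives $s\ge1/2$. ∎
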